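# A SHORT PROOF OF THE SUSARLA–WALTER RATE FOR DENSITY ESTIMATORS BASED ON POSITIVE DELTA SEQUENCES

Claude

*Autonomous unpublished manuscript*

Let a density $f\in L^p(R^d)$, $p>1$, be Lipschitz of order $\gamma$ at a point, and suppose that $\alpha=\min\{\gamma,1-1/p\}<1$. Susarla and Walter (1981) showed that every delta sequence of positive type yields an estimator with mean square error $O(n^{-2\alpha/(d+2\alpha)})$ at that point. We prove this by integrating one elementary pointwise inequality. Short proofs are also given of their Fourier and Hermite rates for rapidly decreasing densities, and of asymptotic normality for regular sequences at Lebesgue points where $f>0$. Their theorem on almost everywhere mean square consistency needs an additional hypothesis: $f\in L^p$ is sufficient when $p>d+1$, but not when $p<d+1$.

*Key words and phrases:* Density estimation, delta sequences, positive operators, mean square error.

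**1. Introduction.** Kernel estimators, histograms and orthogonal series estimators are all sample averages of an approximation to the delta function. Walter and Blum (1979) used this common form to obtain mean square rates on the line. Susarla and Walter (1981), cited below as SW, developed the theory in $R^d$. Their principal result, Theorem 4.2, gives a rate for an arbitrary delta sequence of positive type. The textbook calculation for kernel estimators (Tsybakov (2009), Propositions 1.1 and 1.2) does not cover it, because the sequence need not come from a fixed kernel and the density may be unbounded.

The work in that theorem lies in the bias. SW estimate it on three regions, using polar coordinates, spherical averages of the delta sequence, integration by parts, Hölder's inequality and interpolation of norms. I know of no other proof in the same generality. Here that estimate is replaced by the pointwise inequality (2.1), whose integral is bounded directly by the defining conditions of the sequence.

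Section 2 contains this argument and two counterexamples, and Section 3 treats the Fourier and Hermite sequences. The mean square theorems follow in Section 4 and asymptotic normality in Section 5. Each theorem carries the number of its counterpart in SW. *The whole proof of the main theorem is Lemma 2.1 together with (4.2).* The remaining material concerns the companion theorems and the need for the hypotheses.

In what follows, $f$ is a probability density on $R^d$, $I$ denotes an indicator function, and $[u]$ is the integer part of $u$. We write

$$T_mf(x)=\int\delta_m(x,y)f(y)\,dy.$$

**2. Sequences of positive type.** We work with the class introduced in Definition 2.2 of SW.

DEFINITION 2.1. A sequence of nonnegative measurable functions $\delta_m$ on $R^d\times R^d$ is of *positive type* if for each $x$ there is a constant $A=A(x)\ge1$ such that, for all large $m$,

(i) $\int\delta_m(x,y)\,dy=1$,

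(ii) $\int_{|y-x|>r}\delta_m(x,y)\,dy\le A/(mr)$ for all $r>0$,

(iii) $\|\delta_m(x,\cdot)\|_\infty\le Am^d$,

and if, for each $x$ and $\eta>0$,

(iv) $\sup_{|y-x|>\eta}\delta_m(x,y)\to0$ as $m\to\infty$.

When $x$ is fixed, we put $\rho=|y-x|$ and let $P_m$ be the probability measure $\delta_m(x,y)\,dy$. For $0<\gamma\le1$, we call $f$ *Lipschitz of order $\gamma$ at $x$* if there are $c,\eta>0$ such that $|f(y)-f(x)|\le c\rho^\gamma$ whenever $\rho\le\eta$.

LEMMA 2.1. *Let $\{\delta_m\}$ be of positive type. Let $f\in L^p$, $1<p\le\infty$, be Lipschitz of order $\gamma$ at $x$, and suppose that $\alpha=\min\{\gamma,1-1/p\}<1$. Then $T_mf(x)-f(x)=O(m^{-\alpha})$.*

PROOF. Take $\eta\le1$, and enlarge $c$ so that $f(x)\le c\eta^\alpha$. Put $s=1/(1-\alpha)$. Since $1<s\le p$, we have $f\in L^1\cap L^p\subset L^s$. For every $y$,

$$m^\alpha|f(y)-f(x)|\le c(m\rho)^\alpha+\{m+f(y)^s\}\,I(\rho>\eta).\tag{2.1}$$

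For $\rho\le\eta$ this follows from the Lipschitz condition. For $\rho>\eta$ it follows from $f(x)\le c\rho^\alpha$ and $m^\alpha f=m^\alpha(f^s)^{1-\alpha}\le\max\{m,f^s\}$.

Now integrate (2.1) with respect to $P_m$, for large $m$. By (ii), $P_m\{(m\rho)^\alpha>t\}\le At^{-1/\alpha}$ and $mP_m\{\rho>\eta\}\le A/\eta$. By (iv), $\delta_m(x,y)\le1$ where $\rho>\eta$. As the mean of a nonnegative variable is the integral of its tail,

$$m^\alpha|T_mf(x)-f(x)|\le c\Big(1+A\int_1^\infty t^{-1/\alpha}\,dt\Big)+\frac A\eta+\int f^s\,dy.$$

The right side is finite and does not depend on $m$. ∎

REMARK 2.1. Lemma 2.1 takes the place of SW, Lemma 2.1(ii). Unlike the original proof, it makes no use of the dimension or of condition (iii), and it needs no separate treatment of the ball $\rho<1/m$. If $\gamma<1$ and the Lipschitz inequality at $x$ holds for all $y$, the last term of (2.1) can be dropped and $\alpha$ replaced by $\gamma$. The bias is then $O(m^{-\gamma})$ with no $L^p$ assumption.

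The ingredients are classical. Applying a positive operator to a global majorant of $|f(y)-f(x)|$ is the device of Korovkin (1960) and of Shisha and Mond (1968). The passage from a tail bound of order $1/r$ to moments of order less than one goes back to Kolmogorov (1925); here it does the work of SW's radial computation. The bound $m^\alpha f\le m+f^s$ is a crude form of Young's inequality, and replaces their Hölder and interpolation estimates.

The next lemma is used only for almost everywhere consistency.

LEMMA 2.2. *If $\{\delta_m\}$ is of positive type and $f\in L^p$ for some $p>d+1$, then $T_mf\to f$ almost everywhere.*

PROOF. Since $f\in L^1$, we may assume $p<\infty$. Put $g=|f-f(x)|$ and $\omega(r)=r^{-d}\int_{\rho\le r}g^p\,dy$. The $L^p$ form of Lebesgue's differentiation theorem says that $\omega(r)\to0$ as $r\to0$, for almost every $x$. Fix such an $x$. Then $\omega$ is bounded, because $g^p\le f^p+f(x)^p$.

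Let $S_0=\{m\rho\le1\}$ and $S_j=\{2^{j-1}<m\rho\le2^j\}$ for $j\ge1$. By (i) and (ii), $P_m(S_j)\le2A\,2^{-j}$. Hölder's inequality and (iii) give

$$\int g\,dP_m\le\sum_{j\ge0}P_m(S_j)^{1-1/p}\Big(Am^d\int_{S_j}g^p\,dy\Big)^{1/p}\le2A\sum_{j\ge0}2^{-j\{1-(d+1)/p\}}\,\omega(2^j/m)^{1/p}.$$

The last sum tends to zero by dominated convergence. ∎

Two examples show why the lemmas carry restrictions.

EXAMPLE 2.1. (*The case $\gamma=1$, $p=\infty$.*) With normalizing constants $b$ and $b'$, let

$$\delta_m(x,y)=bm^d(1+m|y-x|)^{-d-1},\qquad f(y)=b'|y|e^{-|y|}.$$

The sequence is of positive type, and $f$ is bounded and Lipschitz of order one, with $f(0)=0$. On $1/m<|y|<1$, the product $\delta_m(0,y)f(y)$ is at least a constant multiple of $m^{-1}|y|^{-d}$. Hence $T_mf(0)\ge c_1m^{-1}\log m$ with $c_1>0$, and Lemma 2.1 does not extend to $\alpha=1$.

EXAMPLE 2.2. (*Divergence for $p<d+1$.*) For $j\ge1$ put

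$$\epsilon_j=2^{-dj},\qquad L_j=\epsilon_j^{-(d+1)},\qquad r_j=\epsilon_j^d=1/(\epsilon_jL_j).$$

Cut $[0,r_j)^d$ into $L_j$ congruent half-open cubes, and label them $Q_m$ for $L_j\le m<2L_j$. These blocks of indices are disjoint for different $j$. Each cube has side $\ell_j=r_jL_j^{-1/d}$ and volume $\epsilon_jL_j^{-d}$.

Let $u_m$ be the uniform density on $\{|t|\le1/m\}$, and $v_m$ the uniform density on $Q_m\cup(-Q_m)$. Set $k_m=(1-\epsilon_j)u_m+\epsilon_jv_m$ if $m$ lies in the $j$th block, and $k_m=u_m$ if it lies in no block.

The symmetric sequence $\delta_m(x,y)=k_m(y-x)$ is of positive type. Condition (i) is clear, (iii) follows from $\epsilon_jv_m\le L_j^d\le m^d$, and (iv) holds because the supports of the $k_m$ shrink to the origin. Condition (ii) follows from Markov's inequality, since in the $j$th block

$$\int|t|\,k_m(t)\,dt\le m^{-1}+\sqrt d\,\epsilon_jr_j\le(1+2\sqrt d)/m,$$

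and outside the blocks the integral is at most $1/m$.

Let $E_j$ be the set of points of $[0,1]^d$ all of whose coordinates lie within $\ell_j$ of a multiple of $r_j$. Its volume is $(2\ell_j/r_j)^d=2^d\epsilon_j^{d+1}$. Therefore

$$f=b\sum_{j\ge1}j\,\epsilon_j^{-1}I_{E_j}$$

converges in $L^p$ for every $1\le p<d+1$, and is a density for a suitable $b>0$.

Fix $x\in(0,1)^d$. The cube $x+[0,r_j)^d$ contains a point of the lattice $r_jZ^d$, and this point lies in $x+Q_m$ for some $m$ in the $j$th block. If $j$ is large, then $x+Q_m\subset E_j$, so that

$$T_mf(x)\ge(\epsilon_j/2)\,bj\,\epsilon_j^{-1}=bj/2.$$

Thus $\limsup_mT_mf(x)=\infty$ at every point of $(0,1)^d$.

REMARK 2.2. SW, Lemma 2.1(i), asserts almost everywhere convergence for every $p\ge1$. Its proof is omitted as being similar to that of Theorem 1.25 in Chapter I of Stein and Weiss (1971). That theorem requires an integrable, radially decreasing majorant, and conditions (i)–(iv) do not supply one uniformly in $m$. Example 2.2 shows that the assertion is false.

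It is well known that general approximate identities can fail to converge almost everywhere; see Parrish and Rosenblatt (2024) and the references there. Dyadic $L^p$ estimates and periodic sets like those above are used for tangential convergence by Safaryan (2019). Sufficient conditions for pointwise consistency of delta estimators for all densities are given by Vidal-Sanz (2005).

**3. Fourier and Hermite sequences.** Theorem 4.3 of SW concerns two sequences which change sign:

$$\delta_m(x,y)=(2\pi)^{-d}\int_{|t|\le m}e^{-i(x-y)\cdot t}\,dt,\tag{3.1}$$

$$\delta_m(x,y)=\sum_{k\in\{0,\dots,m\}^d}h_k(x)h_k(y).\tag{3.2}$$

The $h_k$ are the products of normalized Hermite functions. They form an orthonormal basis of $L^2(R^d)$ and satisfy $Hh_k=\lambda_kh_k$, where $H=|x|^2-\Delta$ and $\lambda_k=2(k_1+\dots+k_d)+d$. Moreover $|h_k|\le1$ (Indritz (1961)). By *rapidly decreasing* we mean belonging to the Schwartz class.

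LEMMA 3.1. *For either sequence, $\sup_x\int\delta_m(x,y)^2\,dy=O(m^d)$. If $f$ is rapidly decreasing, then $\|T_mf-f\|_\infty=O(m^{-N})$ for every $N$.*

PROOF. For (3.1), the first assertion follows from Plancherel's identity. By Fourier inversion, $\|T_mf-f\|_\infty$ is at most a constant times $\int_{|t|>m}|\tilde f(t)|\,dt$. The Fourier transform $\tilde f$ is rapidly decreasing, which gives the second assertion.

For (3.2), the integral equals $\sum_{k\in\{0,\dots,m\}^d}h_k(x)^2\le(m+1)^d$. The symmetry of $H$ gives $|\langle f,h_k\rangle|\le\lambda_k^{-N}\|H^Nf\|_2$ for every integer $N>d$. Hence the Hermite series converges uniformly to $f$, and the terms omitted from $T_mf$ contribute $O(m^{d-N})$. Since $N$ is arbitrary, the proof is complete. ∎

**4. Mean square error of the density estimators.** Let $X_1,\dots,X_n$ be independent with density $f$, and let $m=m(n)\to\infty$. Define

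$$\hat f(x)=\frac1n\sum_{i=1}^n\delta_m(x,X_i),\qquad M(x)=E[\{\hat f(x)-f(x)\}^2].\tag{4.1}$$

NOTE 4.1. Formula (4.1) of SW prints the arguments of $\delta_m$ in the opposite order, but their proofs use the order above (see their Remark 4.1, (4.3) and Section 5). The two agree for symmetric sequences. In general only the order above can be meant: setting $\delta_m(\cdot,x_0)=0$ preserves (i)–(iv) and makes the transposed estimator vanish at $x_0$.

THEOREM 4.1. *Let $\{\delta_m\}$ be of positive type and $m=o(n^{1/d})$. If $f\in L^p$ for some $p>d+1$, then $M(x)\to0$ for almost every $x$. The conclusion can fail for a density that belongs to $L^p$ for all $1\le p<d+1$.*

THEOREM 4.2 (the main theorem). *Let $\{\delta_m\}$ be of positive type. Let $f\in L^p$, $1<p\le\infty$, be Lipschitz of order $\gamma$ at $x$, and suppose that $\alpha=\min\{\gamma,1-1/p\}<1$. If $m=[n^{1/(d+2\alpha)}]$, then*

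$$M(x)=O(n^{-2\alpha/(d+2\alpha)}).$$

THEOREM 4.3. *Let $f$ be rapidly decreasing, and let $\delta_m$ be (3.1) or (3.2). If $r>d/2$ and $m=[n^{1/(2r)}]$, then $\|M\|_\infty=O(n^{-1+d/(2r)})$.*

PROOF OF THEOREM 4.2. The mean of $\hat f(x)$ is $T_mf(x)$, and its variance is at most $n^{-1}\int\delta_m(x,y)^2f(y)\,dy$. By (iii),

$$M(x)\le An^{-1}m^d\,T_mf(x)+\{T_mf(x)-f(x)\}^2.\tag{4.2}$$

By Lemma 2.1 this is $O(m^d/n+m^{-2\alpha})$, and the given $m$ makes both terms of the stated order. ∎

PROOF OF THEOREM 4.1. The first assertion follows from (4.2) and Lemma 2.2. For the second, use Example 2.2 with $m=[n^{1/(2d)}]$, which takes every positive integer value. The squared bias, and hence $M(x)$, is unbounded in $n$ for almost every $x\in(0,1)^d$. ∎

PROOF OF THEOREM 4.3. By Lemma 3.1 the variance is at most $n^{-1}\|f\|_\infty\int\delta_m(x,y)^2\,dy=O(m^d/n)$, and the squared bias is $O(m^{-2r})=O(1/n)$. Both bounds are uniform in $x$. ∎

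REMARK 4.1. The variance bound in (4.2) is standard and is also the one used by SW. They derive their Theorem 4.2 from a lemma stated for $0<\gamma<1$ and $1<p\le\infty$. Theorem 4.2 above covers all of that range, and also $\gamma=1$ with $p<\infty$. In the one remaining case, $\gamma=1$ and $p=\infty$, the conclusion is false: Example 2.1 gives $M(0)\ge c_2n^{-2/(d+2)}\log^2n$ for large $n$, with $c_2>0$.

Theorem 4.3 contains the result of SW, which is stated for $r\ge d+1$. Their Theorem 4.1 is stated for every density, and in that form it is refuted by the second assertion of Theorem 4.1 above.

**5. Asymptotic normality.** The proof of Theorem 5.1 in SW uses their Lemma 2.1(i), so Example 2.2 leaves a gap in it. The argument below does not require $E\hat f(x)$ to converge.

DEFINITION 5.1. Following SW, call a sequence of positive type *regular* at $x$ if there are a constant $C>0$ and a bounded interval $J\subset R^d$ of positive volume such that $\delta_m(x,y)\ge Cm^d$ for almost all $y\in x-J/m$.

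THEOREM 5.1. *Let $\{\delta_m\}$ be regular at $x$, and let $x$ be a Lebesgue point of $f$ with $f(x)>0$. If $m\to\infty$ and $m^d=o(n)$, then $\{\hat f(x)-E\hat f(x)\}/\{\operatorname{Var}\hat f(x)\}^{1/2}$ converges in law to $N(0,1)$.*

PROOF. Put $W_i=\delta_m(x,X_i)$, and let $m$ be large. Since $x$ is a Lebesgue point,

$$P(W_1\ge Cm^d)\ge\int_{x-J/m}f\,dy\sim f(x)\,|J|\,m^{-d}.$$

Choose $\eta>0$ with $P(|X_1-x|>\eta)\ge\frac12$. By (iv), $P(W_2\le1)\ge\frac12$. Therefore

$$\operatorname{Var}W_1=\tfrac12E(W_1-W_2)^2\ge(Cm^d-1)^2\,P(W_1\ge Cm^d)\,P(W_2\le1)\ge c_3m^d$$

for some $c_3>0$. The variables $(W_i-EW_i)/(n\operatorname{Var}W_1)^{1/2}$ are independent and centered, and their variances sum to one. By (iii) they are uniformly bounded by $O((m^d/n)^{1/2})$, which tends to zero. Lindeberg's condition therefore holds, and their sum converges in law to $N(0,1)$. ∎

REMARK 5.1. Regularity is used here, as in SW, to bound the variance from below. The condition $m^d=o(n)$ is weaker than their $m=O(n^{1/d-\epsilon})$. Almost every $x$ is a Lebesgue point, and so is every point of continuity. SW state no restriction on $x$ beyond $f(x)>0$, but one is needed, since a density can be given a positive value at an isolated point outside its support.

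A CONCLUDING REMARK. Whether Theorem 4.1 holds at the endpoint $p=d+1$ is not decided here. The almost sure results of SW (their Theorem 4.4 and its corollaries) have not been considered.
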